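# Approximate Extended Formulations: A Short Proof by Covering the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braun, Fiorini, Pokutta and Steurer proved that the unique disjointness matrix has nonnegative rank $2^{\Omega(n)}$ after a constant is added to its entries, and super-polynomial nonnegative rank after a shift of $O(n^{\beta})$ with $\beta<1/3$. They deduced lower bounds for approximate extended formulations of the correlation polytope.

We give a short proof that uses no corruption lemma, no entropy and no induction. If the matrix shifted by $\rho-1\geq 0$ is a sum of $r$ nonnegative rank-one terms, we round each term to one point of the Hamming cube. An inequality between four numbers shows that the average distance to the nearest of these points can be made at most $(\frac12-\frac1{4\rho})n$. This forces $r\geq e^{n/(8\rho^2)}$, which already improves on the original theorem. A known amplification step then gives $r\geq e^{n/(32\rho)}$, recovering the later $2^{\Omega(n/\rho)}$ bound.

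## 1 Introduction

### 1.1 Context

The *nonnegative rank* $\mathrm{rank}_+(M)$ of a matrix $M$ is the least $r$ for which $M(a,b)=\sum_{k=1}^r f_k(a)g_k(b)$ with nonnegative functions $f_k,g_k$. Our matrices are indexed by subsets $a,b$ of $[n]$, which we identify with 0/1 vectors. For $\rho\geq1$, a *shifted unique disjointness matrix* has entry $\rho$ when $a\cap b=\emptyset$ and entry $\rho-1$ when $|a\cap b|=1$. Its other entries are arbitrary nonnegative numbers.

Such a matrix arises from the pair

$$
\begin{aligned}
\mathrm{COR}(n)&:=\mathrm{conv}\{bb^{\intercal}\mid b\in\{0,1\}^n\},\\
Q(n)&:=\{x\in\mathbb R^{n\times n}\mid \langle 2\,\mathrm{diag}(a)-aa^{\intercal},x\rangle\leq1 \text{ for all } a\in\{0,1\}^n\}.
\end{aligned}
$$

The main theorem of Braun et al. [2012, Theorem 6] concerns polytopes with a linear image between $\mathrm{COR}(n)$ and $\rho\,Q(n)$. They need $2^{\Omega(n)}$ facets if $\rho$ is constant, and $\Omega(n^{-\beta})2^{\Omega(n^{1-3\beta})}$ facets if $\rho=O(n^\beta)$ with $\beta<1/3$. This is the theorem we reprove.

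### 1.2 Previous Work

The original proof strengthens the corruption lemma of Razborov [1992]. It sorts random partitions into good, bad and small ones, estimates an entropy from both sides, and tunes the resulting parameters. The journal version [Braun et al., 2015] improves the exponent to $n^{1-2\beta}$.

Braverman and Moitra [2013] reached every $\beta<1$ using information theory. Braun and Pokutta [2013] simplified their argument and obtained the rank bound $2^{n/(8\rho)}$. Theirs is the simplest earlier self-contained proof we know, and the closest to ours. Following Bar-Yossef et al. [2004], it bounds $\log r$ from below by a conditional mutual information and splits this over the coordinates. It then compares each piece with Hellinger distances, which it controls by the triangle inequality and a cut-and-paste property. Göös and Watson [2016] derived the communication bound of Braverman and Moitra by amplification, taking the corruption lemma as an input.

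For $\rho=1$, Kaibel and Weltge [2015] proved the bound $1.5^n$ by a short induction. That argument depends on zero entries, which a positive shift removes. Similarly, Yang and Zhang [2023] avoid entropy for rectangles containing no uniquely intersecting pair, but use it once errors are allowed. The recent method of Pelleriti and Pokutta [2026] treats other shifted matrices. It bounds the positive semidefinite rank as well, and that rank is only $O(n)$ for the pair above.

### 1.3 Contribution

- We prove the rank bound $e^{n/(8\rho^2)}$ for all $n\geq1$ and $\rho\geq1$ (Theorem 1). The proof has three ingredients: a coordinatewise majority vote, an inequality between four numbers, and the exponential moment of a sum of random signs. The terms of the factorization are never normalized, classified or discarded.
- We deduce the theorem of Braun et al., with the larger exponent $\Omega(n^{1-\beta})$ for every constant $\beta<1$ (Theorem 6).
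- The same idea proves their corruption lemma with a better exponent (Lemma 8). The main theorem does not need this.

The simplification is the direct passage from a factorization to a covering of the cube, which replaces all the information-theoretic steps listed above. Several ingredients are borrowed. The random split of $[n]$ and the four averages attached to it come from Razborov [1992], and we use the product form of Bar-Yossef et al. [2004] and Braun and Pokutta [2013]. Lemma 2 is a weighted version of the observation behind the induction of Kaibel and Weltge [2015]. Lemma 3 is the standard bound on a maximum of sums of random signs. Bounding coordinate biases through such a sum is familiar from the level-1 inequality [O'Donnell, 2014], and covering codes appear in a related role for random access codes [Ambainis et al., 2002]. The amplification in Corollary 4 is that of Göös and Watson [2016].

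We claim no new order of growth. For large $\rho$, the constant in the exponent of Braun and Pokutta is better than ours.

### 1.4 Outline

Section 2 proves the rank bound, and Section 3 translates it to extended formulations. Section 4 recovers the corruption lemma. Section 5 poses a question.

## 2 Bypassing Razborov's Lemma

After division by $\rho$, a shifted unique disjointness matrix satisfies the hypotheses of the following theorem with $\varepsilon=1/\rho$.

**Theorem 1.** *Let $n\geq1$ and $0<\varepsilon\leq1$. Let $M$ be a nonnegative matrix indexed by subsets of $[n]$, with $M(a,b)=1$ whenever $a\cap b=\emptyset$ and $M(a,b)\leq1-\varepsilon$ whenever $|a\cap b|=1$. Then*

$$\mathrm{rank}_+(M)\geq e^{\varepsilon^2n/8}.$$

We use two elementary facts. Write $d(s,c):=|s\,\triangle\, c|$ for the Hamming distance.

**Lemma 2.** *For all real numbers $u_0,u_1,v_0,v_1\geq0$,*

$$\min(u_0,u_1)\,v_0+u_0\min(v_0,v_1)\leq u_0v_0+u_1v_1.$$

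*Proof.* Call the two minima $u$ and $v$. Then

$$uv_0+u_0v=u_0v_0+uv-(u_0-u)(v_0-v)\leq u_0v_0+u_1v_1. \qquad\square$$

**Lemma 3.** *Let $c_1,\dots,c_r\subseteq[n]$ and $\lambda\geq0$, and let $s$ be a uniformly random subset of $[n]$. If $\mathbb E[\min_k d(s,c_k)]\leq(1-\lambda)n/2$, then $r\geq e^{\lambda^2n/2}$.*

*Proof.* Each $Z_k:=n-2d(s,c_k)$ is a sum of $n$ independent uniform signs, and $\mathbb E[\max_kZ_k]\geq\lambda n$. By convexity,

$$e^{\lambda^2n}\leq\mathbb E\big[e^{\lambda\max_kZ_k}\big]\leq\sum_{k}\mathbb E\big[e^{\lambda Z_k}\big]=r(\cosh\lambda)^n\leq r\,e^{\lambda^2n/2}.\qquad\square$$

*Proof of Theorem 1.* Let $M(a,b)=\sum_{k=1}^rf_k(a)g_k(b)$ with $f_k,g_k\geq0$. Let $s$ be a uniformly random subset of $[n]$. For $T\subseteq[n]$, define the weights

$$w_k^T(s):=f_k(s\cap T)\,g_k(s\setminus T).$$

Since $s\cap T$ and $s\setminus T$ are disjoint, $\sum_kw_k^T(s)=1$.

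*Rounding each term to a point.* Choose $c_k^T\subseteq[n]$ to minimize $\mathbb E[w_k^T(s)\,d(s,c)]$ over all $c\subseteq[n]$. An element $i$ contributes $\frac12\mathbb E[w_k^T(s)\mid i\notin s]$ to this expectation if $i\in c$, and $\frac12\mathbb E[w_k^T(s)\mid i\in s]$ otherwise. The best $c$ takes the cheaper option for each $i$, so the minimum is $\frac12\sum_im_{k,i}(T)$, where

$$m_{k,i}(T):=\min\big(\mathbb E[w_k^T(s)\mid i\notin s],\ \mathbb E[w_k^T(s)\mid i\in s]\big).$$

A minimum is at most a weighted average. Hence

$$\mathbb E\Big[\min_kd(s,c_k^T)\Big]\leq\mathbb E\Big[\sum_kw_k^T(s)\,d(s,c_k^T)\Big]=\frac12\sum_{i=1}^n\sum_{k=1}^rm_{k,i}(T).\tag{1}$$

*Moving one element across the split.* Fix $i$ and a set $T\not\ni i$. The sets $a:=s\cap T$ and $b:=s\setminus(T\cup\{i\})$ are disjoint and avoid $i$. Moreover, $a$, $b$ and the event $i\in s$ are mutually independent. For a given $k$, put

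$$u_0:=\mathbb E[f_k(a)],\quad u_1:=\mathbb E[f_k(a\cup\{i\})],\quad v_0:=\mathbb E[g_k(b)],\quad v_1:=\mathbb E[g_k(b\cup\{i\})].$$

By independence, $m_{k,i}(T\cup\{i\})=\min(u_0,u_1)\,v_0$ and $m_{k,i}(T)=u_0\min(v_0,v_1)$. Apply Lemma 2 and sum over $k$:

$$\sum_k\big(m_{k,i}(T\cup\{i\})+m_{k,i}(T)\big)\leq\mathbb E[M(a,b)]+\mathbb E[M(a\cup\{i\},b\cup\{i\})]\leq2-\varepsilon.\tag{2}$$

*Averaging.* For each $i$, the pairs $\{T,T\cup\{i\}\}$ with $i\notin T$ partition the subsets of $[n]$. So by (2), the average of $\sum_km_{k,i}(T)$ over all $T$ is at most $1-\varepsilon/2$. Therefore some $T$ makes the right-hand side of (1) at most $(1-\varepsilon/2)n/2$. Lemma 3 with $\lambda=\varepsilon/2$ gives $r\geq e^{\varepsilon^2n/8}$. $\square$

Theorem 1 suffices for the theorem of Braun et al., in both its original and its journal form. Taking an entrywise power improves the dependence on $\varepsilon$.

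**Corollary 4.** *Under the hypotheses of Theorem 1, $\mathrm{rank}_+(M)\geq e^{\varepsilon n/32}$.*

*Proof.* Let $q:=\lfloor1/\varepsilon\rfloor$. Since $\varepsilon>1/(q+1)$, we have $(1-\varepsilon)^q\leq(1+1/q)^{-q}\leq1/2$. Thus Theorem 1 applies, with parameter $1/2$, to the matrix with entries $M(a,b)^q$. Expanding the power shows that this matrix has nonnegative rank at most $\mathrm{rank}_+(M)^q$. Hence $\mathrm{rank}_+(M)\geq e^{n/(32q)}\geq e^{\varepsilon n/32}$. $\square$

## 3 Approximate Extended Formulations

### 3.1 The Basics

Let $P$ be a polytope and $Q$ a polyhedron with $0\in P\subseteq Q$, and let $\rho\geq1$. A *$\rho$-approximate extended formulation* of the pair is a polytope $L$ together with a linear map $\pi$ such that $P\subseteq\pi(L)\subseteq\rho Q$. Its *size* is the number of facets of $L$, and $\mathrm{xc}_\rho(P,Q)$ denotes the least possible size.

We need only one direction of the factorization theorem [Yannakakis, 1991; Braun et al., 2012], and we include the usual proof.

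**Lemma 5.** *In this setting, let $P=\mathrm{conv}\{p_j\mid j\in J\}$ and $Q=\{x\mid A_ix\leq t_i,\ i\in I\}$ with $I,J$ finite. Then the matrix with entries $\rho t_i-A_ip_j$ has nonnegative rank at most $\mathrm{xc}_\rho(P,Q)+1$.*

*Proof.* Take a formulation $(L,\pi)$ of size $r$. Within its affine hull, $L$ is defined by affine inequalities $\sigma_1\geq0,\dots,\sigma_r\geq0$. Put $\sigma_0:=1$. By the affine form of Farkas' lemma [Schrijver, 1986], every affine function that is nonnegative on $L$ agrees on $L$ with a nonnegative combination of $\sigma_0,\dots,\sigma_r$. Thus there are $\mu_{ik}\geq0$ with

$$\rho t_i-A_i\pi(z)=\sum_{k=0}^r\mu_{ik}\,\sigma_k(z)\qquad\text{for all }z\in L.$$

Evaluating at points $z_j\in L$ with $\pi(z_j)=p_j$ gives the factorization. $\square$

### 3.2 The Case of the Correlation Polytope

For subsets $a,b$ of $[n]$ we have

$$\rho-\langle2\,\mathrm{diag}(a)-aa^{\intercal},bb^{\intercal}\rangle=(1-|a\cap b|)^2+\rho-1.\tag{3}$$

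The case $\rho=1$ shows that $\mathrm{COR}(n)\subseteq Q(n)$. We now obtain the main theorem.

**Theorem 6.** *Let $n\geq1$, $\rho\geq1$, $P=\mathrm{COR}(n)$ and $Q=Q(n)$. Then*

$$\mathrm{xc}_\rho(P,Q)\geq\max\big(e^{n/(8\rho^2)},\,e^{n/(32\rho)}\big)-1.$$

*In particular:*

*(i) for constant $\rho$, we have $\mathrm{xc}_\rho(P,Q)=2^{\Omega(n)}$;*

*(ii) for $\rho=O(n^\beta)$ with a constant $\beta<1$, we have $\mathrm{xc}_\rho(P,Q)=2^{\Omega(n^{1-\beta})}$.*

*Proof.* By Lemma 5, the matrix (3) has nonnegative rank at most $\mathrm{xc}_\rho(P,Q)+1$. Divide it by $\rho$ and apply Theorem 1 and Corollary 4 with $\varepsilon=1/\rho$. $\square$

### 3.3 The Universal Stable Set Problem

For a graph $G$ whose vertex set is a nonempty subset of $[n]$, let

$$f_G(x):=\sum_{i\in V(G)}x_{ii}-\sum_{\{i,j\}\in E(G)}(x_{ij}+x_{ji}).$$

The value $f_G(bb^{\intercal})$ is the number of vertices of $G$ in $b$ minus twice the number of edges inside $b$. Deleting one end of each such edge leaves a stable set. Hence the maximum of $f_G$ over $\mathrm{COR}(n)$ is the stability number $\alpha(G)$. Let $\tilde Q(n)$ be defined by all the inequalities $f_G(x)\leq\alpha(G)$.

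**Corollary 7.** *The pair $\mathrm{COR}(n),\tilde Q(n)$ has an $n$-approximate extended formulation of size $2n^2$. For fixed $0<\delta\leq1$, all its $O(n^{1-\delta})$-approximate extended formulations have size $2^{\Omega(n^\delta)}$.*

*Proof.* The cube $[0,1]^{n\times n}$ contains $\mathrm{COR}(n)$, and on it $f_G\leq n\leq n\,\alpha(G)$. This proves the first claim. If $G$ is the complete graph on $a\neq\emptyset$, then $f_G(x)=\langle2\,\mathrm{diag}(a)-aa^{\intercal},x\rangle$ and $\alpha(G)=1$. So $\tilde Q(n)\subseteq Q(n)$, and Theorem 6 applies. $\square$

*Remark 1.* Braun et al. [2012, Section 3.3] state this application for graphs with vertex set exactly $[n]$. The deduction from the main theorem needs the inclusion $\tilde Q(n)\subseteq Q(n)$, which is why we admit graphs on subsets of $[n]$. We make no claim about the narrower encoding.

## 4 Recovering Razborov's Lemma

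The proof of the main theorem is complete. We add that Lemma 2 also gives a short proof of the corruption lemma on which the original argument rests.

Let $\ell$ be an integer with $1\leq\ell\leq(n+1)/4$. Among pairs of $\ell$-subsets of $[n]$, let $A$ consist of the disjoint pairs and $B$ of those with exactly one common element. Write $\mathbb E_A$ and $\mathbb E_B$ for the uniform averages over these sets.

**Lemma 8.** *Let $X(a,b)=\sum_{k=1}^rf_k(a)g_k(b)$ with $f_k,g_k\geq0$, and let $0<\varepsilon<1$. Then*

$$\mathbb E_B[X]\geq(1-\varepsilon)\,\mathbb E_A[X]-2r\,e^{-\varepsilon^2\ell/8}\max_AX.$$

Lemma 1 of Braun et al. [2012] follows by taking $\varepsilon=1-\alpha$ and multiplying by their parameter $p$. Indeed, $(1-\alpha)^2/8\geq(1-\sqrt[3]{\alpha})^3/16$, and their $O(\log\ell)$ term absorbs the factor $2$.

We use the inequality of Hoeffding [1963] for sampling without replacement. If $a$ is a uniform $\ell$-subset of a finite set $U$, $S\subseteq U$ and $t\geq0$, then $|a\cap S|$ falls at least $t$ below its mean with probability at most $e^{-2t^2/\ell}$.

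*Proof of Lemma 8.* Each term of $X$ is at most $X$, so it suffices to treat $X=f(a)g(b)$ and add up.

Choose pairwise disjoint sets $T_1,T_2,\{i\}\subseteq[n]$ uniformly, subject to $|T_1|=|T_2|=2\ell-1$. Let $u_0$ and $u_1$ be the averages of $f$ over the $\ell$-subsets of $U:=T_1\cup\{i\}$ that avoid $i$ and that contain $i$, respectively. Define $v_0,v_1$ in the same way from $g$ and $T_2\cup\{i\}$. By symmetry, $\mathbb E[u_0v_0]=\mathbb E_A[X]$ and $\mathbb E[u_1v_1]=\mathbb E_B[X]$. With $y_+:=\max(y,0)$, Lemma 2 reads

$$u_0v_0-u_1v_1\leq(u_0-u_1)_+\,v_0+u_0\,(v_0-v_1)_+.\tag{4}$$

Condition on $U$ and $T_2$. This fixes $v_0$ and leaves $i$ uniform in $U$. For an independent uniform $\ell$-subset $a$ of $U$,

$$u_0=2\,\mathbb E_a[f(a)\mathbf 1_{i\notin a}],\qquad u_1=2\,\mathbb E_a[f(a)\mathbf 1_{i\in a}].$$

Let $S$ be the set of those $i\in U$ for which $u_0>u_1$, and put $Z:=|S\setminus a|-|S\cap a|$. Averaging over the $2\ell$ choices of $i$ gives

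$$\mathbb E_i[u_0]=\mathbb E_a[f(a)],\qquad\mathbb E_i[(u_0-u_1)_+]=\mathbb E_a[f(a)Z/\ell].$$

We always have $Z\leq|U\setminus a|=\ell$. Since $Z=|S|-2|S\cap a|$ has mean zero, Hoeffding's inequality with $t=\varepsilon\ell/4$ gives $\mathbb P[Z\geq\varepsilon\ell/2]\leq e^{-\varepsilon^2\ell/8}$. Also $f(a)v_0\leq\max_AX$, because $v_0$ averages $g$ over $\ell$-subsets of $T_2$, all of which are disjoint from $a$. Splitting according to whether $Z\geq\varepsilon\ell/2$, we obtain

$$\mathbb E_i[(u_0-u_1)_+\,v_0]\leq\frac\varepsilon2\,\mathbb E_i[u_0v_0]+e^{-\varepsilon^2\ell/8}\max_AX.$$

Now average over $U$ and $T_2$. Exchanging the roles of $f$ and $g$ gives the same bound for the expectation of the last term of (4). Taking expectations in (4) proves the lemma. $\square$

## 5 Open Questions

At $\varepsilon=1$, Theorem 1 gives $e^{n/8}$, roughly $1.13^n$, whereas Kaibel and Weltge [2015] obtain $1.5^n$.

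**Question 9.** *Can an equally short argument give a bound $c(\varepsilon)^n$ in Theorem 1 with $c(\varepsilon)\to3/2$ as $\varepsilon\to1$?*
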